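# Fine-Grained Complexity of Scheduling Charging over Few Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Electric vehicles can be optimally charged over $T$ periods, each with supply at most $M$, by a dynamic program of de Weerdt, Albert and Conitzer whose run time grows as $M^{2T}$. We study how far this exponent can be lowered when all numbers, including the values, are written in unary. With three or more deadlines per vehicle the answer is $T$, assuming the hyperclique hypothesis. With two deadlines, and either unbounded speed or gaps, it is $\omega T/3$, assuming the clique hypothesis, where $\omega$ is the exponent of matrix multiplication. Under the same hypothesis, it lies between $2\omega T/9$ and $\omega T/3$ for one deadline and fixed vehicle-specific speeds. These statements ignore terms of order $o(T)$. For one deadline and gaps, the dependence on $T$ drops to a factor $2^T$, whose base is optimal under the Set Cover Conjecture.

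## Introduction

A provider that controls the charging of electric vehicles has to divide a limited supply among owners with different deadlines and needs. De Weerdt, Albert and Conitzer (2017) classified more than thirty variants of this *charge scheduling problem*. Their most general positive result is a dynamic program that covers every variant, provided that the number of periods $T$ is constant. They therefore propose to discretize time and demand coarsely and to optimize exactly over the resulting range.

How fine such a discretization can be depends on the exponent of the run time. When demands are comparable to the supply $M$, the dynamic program takes about $M^{2T}$ steps per vehicle. Their classification does not say how much of this is necessary. For constant $T$, it gives the same verdict for every speed model and every number of deadlines.

In this paper we show that these variants differ widely. We consider nine of them, with unary numbers. Under standard hypotheses we determine the best coefficient of $T$ in the exponent for seven, one of which was known, and we bound it for the other two. The coefficient takes three values: $0$, $\omega/3$ and $1$. With one deadline, arbitrary gaps in availability turn out to be easier than a speed limit, although gaps were the only feature for which that paper proved strong NP-hardness in this setting. Our reductions also lower the number of deadlines in its multi-deadline hardness theorem from three to two.

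We first define the model and the exponent, and then review related results. The section after that contains the classification, for a single deadline and then for multiple deadlines.

## The Charge Scheduling Problem and Its Exponent

There are periods $[T]=\{1,\dots,T\}$ with supplies $m_t$, and we let $M=\max\{2,\max_t m_t\}$. Agent $i$ receives $a_i(t)\ge 0$ in period $t$, subject to $\sum_i a_i(t)\le m_t$. Each agent has at most $k$ triples $(v,d,w)$, each consisting of a value, a deadline and a demand $w\geq 1$. A triple is *met* if $\sum_{t\le d}a_i(t)\ge w$. The aim is to maximize the *welfare*, the total value of the met triples.

All data are nonnegative integers. We write $n$ for the number of triples, $V$ for their total value, and $L$ for the length of the instance in unary. For a vector $u$ and a set $S$, we let $u(S)=\sum_{t\in S}u_t$. There are three speed models.

- With *unbounded* speed there is no further constraint.
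- With *gaps*, each agent has a set of periods in which it cannot charge, and is unrestricted in the others.
- With *fixed* speed, each agent has a limit $s_i$, and $a_i(t)\le s_i$ for all $t$.

The first model is a special case of both others.

The **exponent** of a variant is the infimum of all $\rho\geq0$ for which it can be solved in time
$$f(T)\cdot M^{\rho T}\cdot L^{c},$$
where $f$ is any computable function and $c$ is independent of $T$. The dynamic program of de Weerdt et al. shows that every exponent is at most $2$.

A *selection* is a set of triples. It is *feasible* if some allocation meets all of them. Our algorithms first discard each triple that is infeasible on its own, so that $w\le TM$. It suffices for them to compute the optimal welfare. Deleting triples for as long as the optimum is unchanged then leaves an optimal selection, and a linear program gives the allocation.

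## Relation to Known Scheduling Problems and Lower Bounds

With one deadline, fixed speeds and the same supply in every period, charge scheduling is the malleable job problem of Jain et al. (2015). Wu and Loiseau (2015) solve it by a dynamic program with the number of distinct deadlines in the exponent.

The closest lower bounds concern packing problems. Doron-Arad, Kulik and Manurangsi (2024) prove a nearly linear lower bound on the exponent for multidimensional knapsack. Bringmann, Dürr and Węgrzycki (2026) prove tight bounds for vector subset sum, bin packing and several non-preemptive scheduling problems. In these problems an item either has a prescribed load in every dimension or must go to one machine whole. A vehicle can spread its demand over periods, and with few deadlines it is described by few numbers. Theorem 1 below shows that this can remove the hardness altogether.

Let $\omega$ be the exponent of matrix multiplication in characteristic zero. We have $2\le\omega<2.372$ (Alman et al. 2025), and a recent preprint reports $\omega\le 9/4$ (OpenAI 2026). We use the following hypotheses, each asserted for every $\varepsilon>0$.

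- *Clique hypothesis* (see Abboud, Backurs and Vassilevska Williams 2015). For fixed $K\geq3$, a $K$-clique in an $N$-vertex graph cannot be detected in time $O(N^{\omega K/3-\varepsilon})$.
- *Hyperclique hypothesis* (Lincoln, Vassilevska Williams and Williams 2018). For fixed $K\ge4$, a $K$-clique in an $N$-vertex 3-uniform hypergraph cannot be detected in time $O(N^{K-\varepsilon})$.
- *Strong Exponential Time Hypothesis (SETH).* For some $h$, the $h$-SAT problem on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.
- *Set Cover Conjecture* (Cygan et al. 2016). For some $r$, set cover with $T$ elements and sets of size at most $r$ cannot be solved in time $O((2-\varepsilon)^T)$.

Several ideas in the proofs come from earlier work. The convexity argument in Proposition 2 is that of Behrend's average-free sets, used in reductions by Abboud, Lewi and Williams (2014). The decreasing prices in Proposition 3 generalize the proof of Theorem 4 of de Weerdt et al. The identity in Proposition 4 is a form of the Brianchon–Gram relation for polymatroids (see Derksen and Fink 2010). Proposition 5 combines counting by Fourier sums (Lokshtanov and Nederlof 2010) with the three-way split of Nešetřil and Poljak (1985) and Williams (2005).

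## Fine-Grained Complexity of Charge Scheduling

| deadlines | gaps | fixed speed | unbounded speed |
|---|---|---|---|
| $k=1$ | $0$ (T1) | in $[2\omega/9,\ \omega/3]$ (T2) | $0$ (de Weerdt et al.) |
| $k=2$ | $\omega/3$ (T3) | in $[\omega/3,\ 1]$ (T3) | $\omega/3$ (T3) |
| $k\ge3$ | $1$ (T3) | $1$ (T3) | $1$ (T3) |

*Table 1: Exponents, where T$x$ stands for Theorem $x$. The upper bounds are unconditional. The positive lower bounds assume the clique hypothesis for $k\le2$ and the hyperclique hypothesis for $k\ge3$.*

We begin with four propositions that serve several cells of the table. The first halves the exponent of the known dynamic program.

**Proposition 1.** *Every variant has exponent at most $1$.*

*Proof.* For a given selection, the constraints on the variables $a_i(t)$ are integer bounds on single variables and on sums over two laminar families: the periods, and each agent's prefixes. This system is totally unimodular, so integer allocations suffice.

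Process the agents in turn, and for each agent process the periods in order. The state is the vector of remaining supplies together with the current agent's cumulative charge. A step chooses a permitted $a_i(t)$ and collects the values of the agent's met triples with deadline $t$. Each step has at most $(M+1)^T(TM+1)$ states, with at most $M+1$ choices per state. ∎

Our exponent lower bounds start from a *constraint system*. It has $K$ variables with domain $[N]$, and $C$ constraints. Each constraint lists the allowed assignments to its *scope*, a nonempty set of at most $h$ variables. Each variable lies in at most $\Delta$ scopes, where $\Delta\ge1$. To obtain tight exponents, we must spend only one coordinate per variable and keep the entries linear in $N$.

**Proposition 2.** *Given a constraint system and a sign $\sigma\in\{+1,-1\}$, one can construct a list of items, each a vector in $\mathbb Z^K$ with an integer profit, together with a target $\beta\in\mathbb Z^K$ and a threshold $P$, such that the following hold.*

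1. *The system is satisfiable if and only if some set of items has sum $\beta$ and profit at least $P$. Every such set has $K+C$ items.*
2. *Each vector has between $1$ and $h$ nonzero entries. The last of them has sign $\sigma$ and is strictly the largest in absolute value. The others are positive. If $\sigma=+1$, then $\beta\geq0$.*
3. *There are at most $KN+CN^h$ items. In absolute value, the entries of the vectors and of $\beta$ are $O(N)$, the profits are $O(hN^2)$, and $P$ is $O(KN^2)$, with constants depending only on $\Delta$.*

*Proof.* Let $B=\Delta+2$, $R=B^2N$ and $\Lambda=B^2N^2$. Call each constraint and each variable a *type*, where variable $a$ has scope $\{a\}$. If $a$ occurs in $\delta_a$ constraints, number the types whose scope contains $a$ by $j=0,\dots,\delta_a$. Give type $j$ the tag $\theta_{a,j}=\sigma B^{j+\Delta+1}$ if $a$ is the last variable of its scope, and $\theta_{a,j}=B^j$ otherwise.

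An item of a type is zero outside its scope. At a coordinate $a$ in the scope, its entry is $R\theta_{a,j}$ plus a *payload*. Its profit is the sum of one *share* for each such coordinate. The items are as follows.

- Each constraint has one item per allowed assignment $(x_a)$. At $a$, it has payload $x_a$ and share $-\Lambda-x_a^2$.
- Each variable $a$ has one item per $x\in[N]$, with payload $-\delta_ax$ and share $-\Lambda+\delta_ax^2$.

Set $\beta_a=R\sum_j\theta_{a,j}$ and $P=-\Lambda\sum_a(\delta_a+1)$. Payloads have absolute value at most $\Delta N$, and $R>(\Delta+1)\Delta N$. Properties 2 and 3 follow.

Consider a set of items with sum $\beta$, and fix $a$. If at least $\delta_a+2$ of these items are nonzero at $a$, then their shares at $a$ total at most
$$(\delta_a+2)(\Delta N^2-\Lambda)<-(\delta_a+1)\Lambda .$$

Otherwise, let $n_j$ be the number of chosen items of type $j$. The payloads at $a$ total less than $R$ in absolute value, and their total is divisible by $R$. So they total zero, and $\sum_j(n_j-1)\theta_{a,j}=0$. Up to sign, the tags are distinct powers of $B$, and $|n_j-1|<B$. Hence every $n_j=1$.

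In this case, let $x$ be the value in the variable item, and let $x^{(1)},\dots,x^{(\delta_a)}$ be the values that the constraint items give to $a$. Since $\sum_l x^{(l)}=\delta_ax$, the shares at $a$ total
$$-(\delta_a+1)\Lambda-\sum_l\big(x^{(l)}-x\big)^2 .$$

The profit therefore reaches $P$ only if the set has one item of each type and these items agree on every variable. They then describe a satisfying assignment. Conversely, the items of a satisfying assignment have sum $\beta$ and profit $P$. ∎

Next we make a flexible vehicle behave like a rigid vector. A *profile* is a nonzero vector $u$ of $T$ nonnegative integers. A *run at speed $s$* is an interval of periods with $0<u_t\le s$ in its first period and $u_t=s$ in all its other periods. For $s=\infty$, a run is a single period. A profile *has $\kappa$ runs* if its support is partitioned into $\kappa$ runs at one speed.

**Proposition 3.** *Suppose we are given profiles with at most $k$ runs each, at specified speeds and with integer profits $g_i$, a target $b\ge0$, and a threshold $P$. Deciding whether some set of profiles has sum $b$ and profit at least $P$ reduces to charge scheduling with at most $k$ deadlines per agent and supply $\mu=1+\max_tb_t$ in every period.*

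*There is one agent per profile, with that profile's speed and with demands at most its total. There are $T$ further agents, with demand at most $\mu$ and speed $\mu$ (equivalently, unbounded speed). The reduction is polynomial when all numbers are in unary.*

*Proof.* For each $t$, add a profile with the single entry $\mu-b_t$ in period $t$ and with profit $G_0=1+|P|+\sum_i|g_i|$. Raise the threshold by $TG_0$, and replace the target by $(\mu,\dots,\mu)$. The new threshold cannot be reached without all the added profiles, so the question is unchanged. From here on, $g_i$ and $P$ refer to this extended instance, and $G=1+|P|+\sum_i|g_i|$.

Give period $t$ the price $p_t=T+1-t$, and let $\Pi=\mu\sum_tp_t$. For profile $i$, with vector $u$ and runs $I_1<\dots<I_\kappa$, create an agent whose $j$th triple is
$$d_j=\max I_j,\qquad w_j=u(I_1\cup\dots\cup I_j),\qquad v_j=\Gamma c_j+\gamma_j .$$
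Here $c_j=\sum_{t\in I_j}p_tu_t$, and
$$\gamma_j=-G\quad(j<\kappa),\qquad \gamma_\kappa=g_i+(\kappa-1)G.$$
We take $\Gamma=1+|P|+\sum|\gamma_j|$, with the sum over all triples of all agents. All values are then positive.

We claim that welfare at least $\Gamma\Pi+P$ is attainable exactly when the required set of profiles exists. Given such a set, allocate to each of its agents its profile, and allocate nothing to the others. The welfare is $\Gamma\Pi$ plus the profit of the set.

Conversely, take an allocation with welfare at least $\Gamma\Pi+P$. Call the charge that takes an agent's cumulative total from $w_{j-1}$ to $w_j$ its $j$th *portion*, where $w_0=0$. If triple $j$ is met, this portion is fully delivered by $d_j$. Prices strictly decrease, so the portion costs at least $c_j$, with equality only if it is delivered exactly as in run $I_j$. Consequently
$$\sum_{\text{met triples}}c_j\ \le\ \text{cost of all delivered charge}\ \le\ \Pi .$$
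The left side is an integer. If it were at most $\Pi-1$, the welfare would be below $\Gamma\Pi+P$ by the choice of $\Gamma$. So both inequalities are equalities. Thus all supply is used, all delivered charge belongs to portions of met triples, and these portions follow the profiles.

If triple $j$ is met, the agent's earlier portions have been delivered, so their triples are met too. Each agent therefore meets an initial segment of its triples. If some segment were neither empty nor complete, the $\gamma_j$ of all met triples would total at most $\sum_i|g_i|-G<P$, which is too little. So each agent receives its whole profile or nothing. The profiles received sum to the target and have profit at least $P$. ∎

Our faster algorithms apply to fixed speeds with one deadline, and to gaps with at most two. In these cases a selection splits into independent *batches* $(w,A,s)$. A batch requires $w$ units from the periods in $A$, with at most $s$ in each.

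- With fixed speeds, a selected triple gives the batch $(w,[d],s_i)$.
- With gaps, it gives $(w,A,w)$, where $A$ consists of the agent's available periods up to $d$. If both triples of an agent are selected and $d_1\le d_2$, we replace $w_2$ by $w_2-w_1$, and omit that batch if this is not positive.

Every batch has $w\le s|A|$, because infeasible triples were discarded. Define the *excess* of $S\subseteq[T]$ as
$$\operatorname{ex}(S)=\sum_{\text{batches}}\max\{0,\ w-s|A\setminus S|\}-m(S).$$
Call $S$ *overloaded* if its excess is positive. The empty set is never overloaded. The next proposition replaces these $2^T$ conditions by a signed sum over nested families of them.

**Proposition 4.** *For any selection, the sum of $(-1)^{|\mathcal C|}$ over all chains $\mathcal C$ of overloaded sets, including the empty chain, is $1$ if the selection is feasible and $0$ otherwise.*

*Proof.* Form a network with arcs of capacity $w$ from a source to each batch, capacity $s$ from the batch to each period in $A$, and capacity $m_t$ from period $t$ to a sink. The cheapest cut having exactly the periods $S$ on the source side has capacity $m(S)+\sum\min\{w,s|A\setminus S|\}$. By the max-flow min-cut theorem, the selection is feasible exactly when no set is overloaded. In that case the sum is $1$.

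Otherwise, let $S^*\neq\emptyset$ maximize the excess. Each batch term is a convex function of $|A\cap S|$, so the excess is supermodular. Hence
$$\operatorname{ex}(S\cup S^*)\ge\operatorname{ex}(S)+\operatorname{ex}(S^*)-\operatorname{ex}(S\cap S^*)\ge\operatorname{ex}(S).$$
Thus $S\cup S^*$ is overloaded whenever $S$ is overloaded or empty.

Given a chain $\mathcal C$ of overloaded sets, let $S$ be the largest member of $\mathcal C\cup\{\emptyset\}$ that does not contain $S^*$. All larger members contain $S\cup S^*$. Add $S\cup S^*$ to $\mathcal C$ if it is absent, and remove it if it is present. The result is a chain of overloaded sets with the same $S$. This is a sign-reversing involution, so the sum is $0$. ∎

### Single Deadline

With gaps, an agent contributes to the excess of a set either fully or not at all. One counter is then enough to check a whole chain.

**Theorem 1.** *Single-deadline charge scheduling with gaps can be solved in time $2^TL^{O(1)}$, so its exponent is $0$. Under the Set Cover Conjecture, it cannot be solved in time $(2-\varepsilon)^TL^{O(1)}$ for any $\varepsilon>0$.*

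*Proof.* Let agent $i$ have the batch $(w_i,A_i,w_i)$. A set $S$ is overloaded when the selected agents with $A_i\subseteq S$ have total demand above $m(S)$.

We compute with polynomials in $y,z$ modulo $y^{nTM+1}$ and $z^{V+1}$, with coefficients modulo $2^{n+1}$. Let
$$D_S=\prod_{i:A_i\subseteq S}(1+y^{w_i}z^{v_i}).$$
Since $D_S-1$ is divisible by $y$, a finite geometric series inverts $D_S$ in polynomial time.

Let $F_\emptyset=1$. For $S\ne\emptyset$, let $F_S$ be the sum of $(-1)^{|\mathcal C|}y^{w(I)}z^{v(I)}$ over all sets $I$ of agents with $A_i\subseteq S$, and all chains $\mathcal C$ with largest member $S$ whose members are overloaded by $I$. Whether a set $S'$ is overloaded depends only on the agents with $A_i\subseteq S'$. Grouping by the predecessor $S'$ of $S$ in $\mathcal C\cup\{\emptyset\}$ therefore gives
$$F_S=-\Big[D_S\sum_{S'\subsetneq S}F_{S'}/D_{S'}\Big]_{>m(S)},$$
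where the brackets keep the terms whose degree in $y$ exceeds $m(S)$.

Grouping all chains by their largest member and applying Proposition 4, we get
$$D_{[T]}\sum_SF_S/D_S=\sum_{I\text{ feasible}}y^{w(I)}z^{v(I)} .$$
The coefficients on the right lie between $0$ and $2^n$. So the optimal welfare is the largest power of $z$ that occurs.

Evaluate the recursion in order of $|S|$. For each cardinality, all sums over proper subsets can be obtained together with $T2^T$ additions by the fast zeta transform (see Björklund et al. 2007). This proves the time bound.

For the lower bound, we adapt the reduction in Theorem 3 of de Weerdt et al. Take a family of sets of size at most $r$ that covers $[T]$, and let the supply be $1$. For every nonempty subset $A$ of a member, create an agent that is available exactly in $A$, with deadline $T$, demand $|A|$ and value $(T+1)|A|-1$.

The feasible selections are the disjoint families. A partition of $[T]$ into $\kappa$ parts has welfare $(T+1)T-\kappa\ge T^2$. A disjoint family that misses a period has welfare at most $T^2-1$. The optimum thus reveals the size of a minimum cover. ∎

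Under a speed limit, one agent can load many periods at once. We show that the periods can nevertheless be divided so that matrix multiplication applies. The same proof covers two deadlines with gaps.

**Proposition 5.** *The exponent is at most $\omega/3$ for one deadline with fixed speeds, and for two deadlines with gaps.*

*Proof.* Give a selection the weight $y^wz^v$, where $w$ is the total size of its batches and $v$ is its value. For a chain $\mathcal C$ of nonempty subsets of $[T]$, let $\Phi_{\mathcal C}$ be the total weight of the selections with $w\le TM$ that overload every member of $\mathcal C$. Feasible selections have $w\le TM$. So, by Proposition 4, their total weight is $\sum_{\mathcal C}(-1)^{|\mathcal C|}\Phi_{\mathcal C}$. The number of chains depends only on $T$, and it suffices to compute one $\Phi_{\mathcal C}$.

*A Fourier sum.* Order the periods as $\pi_1,\dots,\pi_T$ so that each member of $\mathcal C$ is one of the sets $S_j=\{\pi_1,\dots,\pi_j\}$. Let each batch $(w,A,s)$ fill the periods of $A$ in the order $\pi_T,\pi_{T-1},\dots$, taking up to $s$ in each until it has $w$, regardless of the supply. It places exactly $\max\{0,w-s|A\setminus S_j|\}$ in $S_j$. If $u$ is the total load vector of a selection, it follows that $\operatorname{ex}(S_j)=(u-m)(S_j)$.

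With $e_t$ the unit vectors, let $f_j=e_{\pi_j}-e_{\pi_{j+1}}$ for $j<T$, and $f_T=e_{\pi_T}$. Then $f_j(S_l)$ is $1$ if $j=l$ and $0$ otherwise. Hence
$$u-m-\sum_j\xi_jf_j=0\tag{1}$$
holds exactly when $\xi_j=\operatorname{ex}(S_j)$ for all $j$.

Let $J_j=\{1,\dots,TM\}$ if $S_j\in\mathcal C$, and $J_j=\{-TM,\dots,TM\}$ otherwise. A selection with $w\le TM$ is counted in $\Phi_{\mathcal C}$ exactly when (1) has a solution with all $\xi_j\in J_j$, and that solution is unique. For such $w$ and $\xi$, each coordinate of the left side of (1) has absolute value at most $3TM$. So (1) can be tested modulo a prime $Q$ with $3TM<Q\le6TM$.

Let $\zeta$ be a primitive $Q$th root of unity. Orthogonality of characters gives, modulo $y^{TM+1}$,
$$Q^T\Phi_{\mathcal C}=\sum_{\chi\in\mathbb Z_Q^T}\ \prod_t\zeta^{-\chi_tm_t}\ \prod_j\Big(\sum_{\xi\in J_j}\zeta^{-\xi\,\chi\cdot f_j}\Big)\prod_i\Big(\sum_oy^{w_o}z^{v_o}\zeta^{\chi\cdot u_o}\Big).\tag{2}$$
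Here $o$ ranges over the subsets of agent $i$'s triples, with batch total $w_o$, value $v_o$ and load vector $u_o$. We call the three kinds of factors *supply*, *chain* and *agent* factors.

We will write (2) as at most $Q^3$ sums of the form
$$\sum_{\chi_X,\chi_Y,\chi_Z}\Psi_1(\chi_X,\chi_Y)\,\Psi_2(\chi_X,\chi_Z)\,\Psi_3(\chi_Y,\chi_Z),\tag{3}$$
where $X,Y,Z$ are disjoint sets of at most $T/3+2$ periods each.

*Two deadlines with gaps.* Each batch goes entirely to one period, determined by its set $A$. An agent has at most two such sets. So every factor of (2) depends on at most two coordinates of $\chi$. Any balanced partition of $[T]$ into $X,Y,Z$ gives the form (3).

*One deadline with fixed speeds.* Let $W_\ell$ consist of the first $\ell$ periods in the filling order. As $\ell$ goes from $0$ to $T$, the size of $[\ell]\cap W_\ell$ grows from $0$ to $T$ in steps of at most two. Take the first $\ell$ at which it reaches $T/3$, and set
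$$X=[\ell]\cap W_\ell,\quad Y=[\ell]\setminus X,\quad Z=W_\ell\setminus X,\quad U=[T]\setminus(X\cup Y\cup Z).$$
Then $|X|<T/3+2$ and $|Y|+|Z|+|U|\le2T/3$. Since $|Y|=|Z|$, both are at most $T/3$.

The load vector of each agent has one of three forms.

1. If its deadline is at most $\ell$, it is supported in $X\cup Y$.
2. If its batch is completed within $W_\ell$, it is supported in $X\cup Z$.
3. Otherwise, the batch has filled every period of $W_\ell$ up to its deadline, and these include all of $X$. The vector then equals $s_i$ throughout $X$.

In the third case, the agent factor depends on $\chi_X$ only through $\sum_{t\in X}\chi_t$. Each chain factor depends only on coordinates in $W_\ell=X\cup Z$, or only on coordinates in $Y\cup U$, with the possible exception of $j=T-\ell$.

Split (2) according to $\sum_{t\in X}\chi_t\bmod Q$ and the two coordinates in the exceptional factor. In each of these at most $Q^3$ cases, the exceptional factor is constant. Impose the case by indicator factors, each depending only on $\chi_X$ or on one coordinate. Every factor now depends only on $(\chi_X,\chi_Y)$, only on $(\chi_X,\chi_Z)$, or only on $(\chi_Y,\chi_Z,\chi_U)$. Assign each factor to one such group. Let $\Psi_1$ and $\Psi_2$ be the products of the first two groups, and let $\Psi_3$ be the product of the third, summed over $\chi_U$. This gives (3).

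*Run time.* In both settings, the three tables can be built with $Q^{2T/3+O(1)}L^{O(1)}$ operations. One matrix product then evaluates (3) with $O(Q^{(\omega+\varepsilon)(T/3+2)})$ operations, for any fixed $\varepsilon>0$.

We compute exactly in $\mathbb Q(\zeta)[y,z]$ modulo $y^{TM+1}$ and $z^{V+1}$, applying a fixed rational bilinear algorithm recursively. Each element has polynomially many coefficients, each of polynomial bit length. Since $Q\le6TM$, the exponent is at most $\omega/3$. ∎

For a lower bound, a single run has to carry the values of two variables. We encode them in the speed and in the amount charged in the first period of the run.

**Theorem 2.** *Single-deadline charge scheduling with fixed speeds has exponent at most $\omega/3$. Under the clique hypothesis its exponent is at least $2\omega/9$, even if the supply is the same in every period.*

*Proof.* The upper bound is Proposition 5. For the lower bound, take a constraint system with $h=2$ and $K$ even, and apply Proposition 2 with $\sigma=-1$. Let $T=3K/2$. Call the multiples of $3$ *spare*, and let $\tau_1<\dots<\tau_K$ be the other elements of $[T]$.

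The *jump* of a vector $u$ at $t\in[T]$ is $u_{t+1}-u_t$, where $u_{T+1}=0$. Jumps are linear in $u$ and determine it. We convert each item into a profile whose jump at $\tau_a$ is the item's entry at $a$, for every $a$.

An item with the single entry $-s$ at $a$ becomes the profile that equals $s$ on $[\tau_a]$. Any other item has an entry $\alpha$ at some $a$ and an entry $-s$ at some $a'>a$, with $0<\alpha<s$. Write $\tau=\tau_a$ and $\tau'=\tau_{a'}$.

- If $\tau\equiv1\pmod 3$, set $u_\tau=s-\alpha$, and $u_t=s$ for $\tau<t\le\tau'$.
- If $\tau\equiv2\pmod 3$, then $\tau'\ge\tau+2$. Set $u_{\tau+1}=\alpha$, and $u_t=s$ for $\tau+1<t\le\tau'$.

All other entries are zero. Each profile is one run at speed $s$ and has the required jumps. Its only other possible nonzero jump is $s-\alpha>0$, at the spare position $\tau-1$ or $\tau+1$.

Let $H$ be the least power of two that exceeds both $\sum_a|\beta_a|$ and $K+C$ times the largest absolute entry of an item. For each spare $t\in[T]$ and each $s\in\{1,2,4,\dots,H\}$, add a *filler* profile of profit zero that equals $s$ on $[t]$. It is one run, and its only nonzero jump is $-s$ at $t$. Let the target $b$ have jump $\beta_a$ at each $\tau_a$ and jump $-H$ at each spare position. Since $T$ is spare, $b_t\ge H-\sum_a|\beta_a|>0$ for all $t$.

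Suppose a set of profiles has sum $b$ and profit at least $P$. Comparing jumps at the $\tau_a$ shows that its items have sum $\beta$, so the system is satisfiable. Conversely, a satisfiable system gives $K+C$ items with sum $\beta$ and profit at least $P$. At each spare position their jumps total some $J$ with $0\le J<H$. Fillers with total jump $-(H+J)$ there complete the sum to $b$.

Proposition 3 now gives an equivalent single-deadline instance with fixed speeds and uniform supply.

Apply this to $K$-clique, with one adjacency constraint for each pair of variables. For fixed $K$, the instance has $M=O(N)$ and $L=O(N^{c_0})$, where $c_0$ is independent of $K$. If the exponent is below $\rho$, then $K$-clique can be solved in time $O(N^{3\rho K/2+c_1})$, with $c_1$ independent of $K$. For $\rho<2\omega/9$ and large even $K$, this contradicts the clique hypothesis. ∎

### Multiple Deadlines

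With several deadlines, each nonzero entry of an item can have its own deadline. No spare periods are needed, and the reduction loses nothing in the exponent.

**Theorem 3.** *The following hold, even if the supply is the same in every period.*

1. *Under the clique hypothesis, the exponent for two deadlines is exactly $\omega/3$ with unbounded speed or gaps, and lies in $[\omega/3,1]$ with fixed speeds.*
2. *Under the hyperclique hypothesis, the exponent for every $k\ge3$ is exactly $1$ in all three speed models.*
3. *Under SETH, the exponent tends to $1$ as $k\to\infty$ in all three speed models.*

*Proof.* The upper bounds follow from Propositions 1 and 5. For the lower bounds it suffices to treat unbounded speed.

Given a constraint system with $h=k$, apply Proposition 2 with $\sigma=+1$, and let $T=K$. Each item is a profile with at most $k$ runs at speed $\infty$. Proposition 3 gives an equivalent instance with at most $k$ deadlines per agent and uniform supply.

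Suppose that $K$ is fixed and that there is one constraint for each set of $k$ variables. Then $M=O(N)$ and $L=O(N^{c_0})$, where $c_0$ depends only on $k$. So, if the exponent for $k$ deadlines is below $\rho$, such systems can be solved in time
$$O(N^{\rho K+c_1}),$$
with $c_1$ independent of $K$. Clique detection in graphs and in 3-uniform hypergraphs are such systems, with $k=2$ and $k=3$. Taking $K$ large proves the first two claims, since the exponent is nondecreasing in $k$.

For the third claim, split the $\nu$ variables of a $k$-CNF formula into $K$ nearly equal groups. Treat each group as one variable with $N=2^{\lceil\nu/K\rceil}$ values. For each set of $k$ groups, require all clauses contained in their union to be satisfied. The formula is then decided in time $O(2^{(\rho+c_1/K)\nu})$. If one $\rho<1$ exceeded the exponent for every $k$, taking $K$ large would refute SETH. ∎

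The two reductions also sharpen the classification of de Weerdt et al. under weaker assumptions.

**Corollary 1.** *Consider charge scheduling with the same supply in every period and either (a) two deadlines and unbounded speed, or (b) one deadline and fixed speeds.*

1. *With unary numbers, both problems are W[1]-hard in $T$. Under the Exponential Time Hypothesis, neither can be solved in time $f(T)L^{o(T)}$.*
2. *With polynomially many periods, both are strongly NP-hard. For (a), this holds even with constant demand.*

*Proof.* The reductions map $K$-clique to instances with $T=O(K)$ and $L\le g(K)N^{O(1)}$ for a computable function $g$. If $K$ is odd, we first add an unconstrained variable. Clique is W[1]-hard, and under the Exponential Time Hypothesis it has no $f(K)N^{o(K)}$ algorithm (Chen et al. 2006). This gives the first claim.

For the second, start from 3-coloring of graphs of maximum degree four, which is NP-hard (Garey, Johnson and Stockmeyer 1976). This is a constraint system with $N=3$, $h=2$ and $\Delta=4$. All numbers in both reductions are then polynomial in $K$. In (a), the entries of the items and of the target are bounded by a constant, and hence so are the demands. ∎

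Part 2(a) has the smallest possible number of deadlines unless P = NP, since de Weerdt et al. solve the corresponding single-deadline problem in polynomial time. Part 2(b) answers their open fixed-speed cases with polynomial and with unbounded demand.

## Discussion and Future Work

These results quantify the cost of the discretization proposed by de Weerdt et al. If owners report one deadline and arbitrary availability, a finer unit of energy costs only a polynomial of fixed degree, whatever the number of periods. If they may report three deadlines, then under the hyperclique hypothesis no exact algorithm has a better exponent than the one that lists all vectors of remaining supply.

### Fixed Charging Speeds

We have not determined two entries of Table 1. For one deadline, the bounds differ by a factor $3/2$, which comes entirely from the spare periods in Theorem 2. For two deadlines with fixed speeds, we do not know any exponent below $1$. The two batches of an agent then share a speed limit, and the proof of Proposition 5 does not apply.

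### Large Values

Our lower bounds remain valid when values are written in binary, and so does Proposition 1. The algorithms of Theorem 1 and Proposition 5 count selections by value and rely on cancellation, so their run time is polynomial in $V$ rather than in $\log V$. We do not know whether the same bounds can be achieved for exponentially large values.
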